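\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,indentfirst,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Logarithmic Regret for LQ Control of Unknown Anticipative FBS$\Delta$Es with Additive Noise and an Energy Storage Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
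\maketitle

\begin{abstract}
This paper studies linear-quadratic (LQ) control of a monotone, fully coupled forward-backward stochastic difference equation (FBS$\Delta$E) with additive Gaussian noise. The constant coefficients are only known to lie in a compact set, and the cost depends on the forward state and the control. The controller commits to a learning strategy, which the backward equation anticipates, and never observes the backward state. For forward systems the optimal regret over $N$ steps is in general of order $\sqrt N$. We show that anticipation removes this barrier, provided that every system in the set reacts to announced future controls in at least one direction. If the controller observes the shocks and noisy measurements of the forward state, we construct a strategy whose closed-loop equation is solvable and has regret $O(\log N)$ in every solution. This order is optimal when the optimal gain varies nondegenerately along a curve in the set, while without anticipation the same observations can force regret of order $\sqrt N$. If the controller observes only the forward state, as in standard online LQ control, we obtain regret $O(\log^2N)$ under an additional positivity condition on the optimal rule. The proofs use a feedback loop tuned close to indeterminacy, which tests a model to any precision at constant cost. All hypotheses are verified for a scalar model of energy storage pricing.
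\end{abstract}

\section{Introduction}

Fully coupled forward-backward systems describe dynamics whose present motion depends on a forecast of their own future. Hu and Peng \cite{HP} proved their solvability on arbitrary time intervals under monotonicity, and Yu \cite{Yu} introduced the more flexible domination-monotonicity conditions. In discrete time, Ji and Liu \cite{JL} obtained a maximum principle, and Niu, Meng, Li and Tang \cite{NMLT} proved solvability under conditions of Yu's type. Infinite-horizon and mean-field versions appear in \cite{MLM,CZ,ZMT}. Niu, Moon and Meng \cite{NMM} derived necessary and sufficient optimality conditions for controlled FBS$\Delta$Es and applied them to an LQ model of energy storage. In these works the coefficients are known. Learning-based and data-driven control is named in \cite{NMM} as a direction for further research, and it is our subject here.

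For forward systems the price of not knowing the coefficients is well understood. It is measured by the \emph{regret}, the excess cost over $N$ steps relative to a controller who knows the model. Abbasi-Yadkori and Szepesv\'ari \cite{AS} obtained regret $\sqrt N$ up to logarithms for the LQ regulator, and Mania, Tu and Recht \cite{MTR} reached this rate by certainty equivalence. Simchowitz and Foster \cite{SF} proved that $\sqrt N$ cannot be improved when both system matrices are unknown. Polylogarithmic regret is known in special situations: minimum-variance regulation \cite{Lai}, nondegenerate problems in which one of the two matrices is given \cite{CCK}, and problems whose optimal controller excites the system by itself \cite{LAHA}. The general obstruction is that measuring a coefficient to precision $\delta$ takes control energy of order $\delta^{-2}$.

For an FBS$\Delta$E the problem looks harder. The conditional expectations in the equation involve future controls, so the law of motion changes with the strategy that is trying to learn it. This is the Lucas critique \cite{Lucas}. The closed loop is a nonlinear FBS$\Delta$E that contains the learning algorithm. It need not be monotone, and it may have many solutions.

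We prove that learning is nevertheless much cheaper for a coupled system than for a forward one. We work with a compact family of linear monotone systems with additive Gaussian noise (Assumption \ref{a1}). We call a system \emph{anticipative} if its forward state reacts to some announced future control (Assumption \ref{a2}). No coefficient has to be known.
\begin{enumerate}
\item Suppose that the controller sees the shocks and a noisy measurement of the forward state. On every compact family of anticipative systems, one strategy has regret $O(\log N)$ in every closed-loop solution (Theorem \ref{main}). Such solutions exist (Lemma \ref{exist}).
\item With the same observations, regret of order $\log N$ is unavoidable if the optimal gain varies nondegenerately along a curve in the family (Theorem \ref{lowlog}). For scalar families without anticipation, regret of order $\sqrt N$ can be unavoidable (Theorem \ref{lowsqrt}).
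\item Suppose that the controller sees only the forward state, as in \cite{AS,MTR,SF}. Then the input-output behavior of an anticipative system can be identified with mean square error $O(N^{-3})$ in $O(\log^2N)$ steps. Under a positivity condition on the optimal rule, the regret is $O(\log^2N)$ (Theorem \ref{mainII}). Systems satisfying these hypotheses come arbitrarily close to every stable LQ regulator.
\end{enumerate}

The mechanism is visible in the scalar equation $x_{k+1}=D\,\E_k u_{k+1}+w_k$. To test a guess $D'\ne0$, announce a number $\zeta$ and the rule
\[
u_{k+1}=\zeta+(1-\delta)r/D',\qquad r=x_{k+1}-D'\zeta .
\]
The forecast of $u_{k+1}$ moves $x_{k+1}$, which in turn moves $u_{k+1}$. Solving this loop gives
\[
\E_k r=\frac{(D-D')\zeta}{1-(1-\delta)D/D'} .
\]
When $|D-D'|\ll\delta$, the model error is amplified by $1/\delta$. The noise is not amplified, because it cannot be forecast. Each further binary digit of $D$ therefore costs a bounded amount of energy. The main work is to make this valid for wrong guesses, for all solutions of the closed loop, and for all coefficients when only one scalar channel of anticipation is available.

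We know of no earlier regret bound for fully coupled systems, but several ingredients have precedents. Svensson and Williams \cite{SW} study Bayesian experimentation with forward-looking variables numerically. Bernanke and Woodford \cite{BW} and Bond, Goldstein and Prescott \cite{BGP} study policy that reacts to private forecasts or prices, and the circularity that results. Amplification near a bifurcation is familiar in physics \cite{WM}. Our backtracking search adapts the noisy binary search of Feige, Raghavan, Peleg and Upfal \cite{FRPU}. The existence proof follows the discretization and weak limit scheme of \cite{CDL}, and the $\sqrt N$ lower bound uses the perturbation of \cite{SF}. The new element is a test, driven by the backward equation, whose cost does not grow with its precision.

The results rely on commitment and on exact conditional expectations, both of which are part of the FBS$\Delta$E control model. They do not cover the multiplicative noise, the coupled initial condition or the costs on the backward state allowed in \cite{NMM}. Our constants depend on the family and on the dimensions, and they deteriorate as anticipation vanishes.

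Section 2 states the problem and proves the preliminary lemmas. Section 3 proves the upper and lower bounds. Section 4 treats energy storage, and Section 5 concludes.

\section{Notations and Preliminaries}

Let $N\ge2$ and $\mathbb T=\{0,\dots,N-1\}$. For $k\ge0$, let $w_k,v_k$ be standard Gaussian vectors in $\R^n$ and let $\xi_k,\tilde\xi_k$ be uniform on $[0,1]$, all independent. Here $w$ is the shock, $v$ is measurement noise and $\xi$ is the controller's randomization. The extrinsic noise $\tilde\xi$ is used only to construct solutions. We use the following notation.

$\bullet$ $\cF_k=\sigma(\xi_j,\tilde\xi_j,\ j\le k;\ w_j,v_j,\ j<k)$ and $\E_k=\E[\,\cdot\,|\cF_k]$. Our $\cF_k$ plays the role of $\cF_{k-1}$ in \cite{NMM}.

$\bullet$ $|\cdot|$ is the Euclidean norm of a vector or matrix, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. For a process, $\|f\|^2=\sum_k\E|f_k|^2$, summed over the horizon.

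$\bullet$ $\mathbb U$ is the space of adapted $\R^m$-valued processes $(u_k)_{k\in\mathbb T}$ with $\|u\|<\infty$.

For a parameter $\theta=(A,B_1,B_2,Q,R,\Phi)$ and $u\in\mathbb U$, the state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
&x_{k+1}=Ax_k-Q\,\E_ky_{k+1}+B_1u_k+w_k,\\
&y_k=A^\top\E_ky_{k+1}+Rx_k+B_2u_k,\qquad k\in\mathbb T,\\
&x_0=0,\qquad y_N=\Phi x_N .
\end{aligned}\right.
\end{equation}
For known symmetric matrices $M\ge0$ and $U>0$, the cost and the regret are
\[
J_\theta(u)=\E\sum_{k=0}^{N-1}\big(\langle Mx_{k+1},x_{k+1}\rangle+\langle Uu_k,u_k\rangle\big),\qquad
\Reg_\theta(u)=J_\theta(u)-\inf_{\mathbb U}J_\theta .
\]
After step $k$ the controller receives an observation $o_k$. We consider two models:
\[
\text{Model I:}\quad o_k=(w_k,\ x_{k+1}+v_k);\qquad\qquad \text{Model II:}\quad o_k=x_{k+1}.
\]
In Model I the controller sees the shocks, as in \cite{NMM}. Model II with $Q=0$ is the standard online LQ problem.

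The \emph{record} at time $k$ is $(\xi_0,\dots,\xi_k,o_0,\dots,o_{k-1})$. A \emph{strategy} specifies each $u_k$ as a bounded Borel function of the record at time $k$. A \emph{closed-loop solution} is an adapted square-integrable triple $(x,y,u)$ that obeys both \eqref{state} and the strategy.

\begin{pro}
Given a set $\Theta$ of parameters, find a strategy, depending only on $\Theta,M,U,N$, whose regret is small for every $\theta\in\Theta$ and every closed-loop solution.
\end{pro}

\begin{ass}\label{a1}
The set $\Theta$ is compact. For each $\theta\in\Theta$, the matrices $Q\ge0$, $\Phi\ge0$ and $R>0$ are symmetric, and $(A,Q)$ is stabilizable.
\end{ass}

The monotonicity form of \eqref{state} is $-\langle R\widehat x,\widehat x\rangle-\langle Q\widehat y,\widehat y\rangle$, so this is an additive-noise version of the monotone LQ system in \cite{NMM}. Below, $C,c>0$ and $\rho\in(0,1)$ denote constants that do not depend on $N$, on $\theta\in\Theta$ or on the solution. We increase $\rho$ finitely many times in this section and then fix it.

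Starting from $P_N=\Phi$, define
\begin{gather*}
S_k=(I+QP_{k+1})^{-1},\quad F_k=S_kA,\quad P_k=R+A^\top P_{k+1}F_k,\quad H_k=B_2+A^\top P_{k+1}S_kB_1,\\
D_{k,0}=S_kB_1,\qquad D_{k,\ell}=-S_kQF_{k+1}^\top\cdots F_{k+\ell-1}^\top H_{k+\ell}\quad(1\le\ell<N-k),
\end{gather*}
and put $D_{k,\ell}=0$ for $k+\ell\ge N$.

\begin{lem}\label{red}
Let Assumption \ref{a1} hold. For each $u\in\mathbb U$, equation \eqref{state} has a unique solution, and
\begin{equation}\label{reduced}
x_{k+1}=F_kx_k+\sum_{\ell\ge0}D_{k,\ell}\E_ku_{k+\ell}+w_k .
\end{equation}
As $N-k\to\infty$, the matrices above converge to continuous functions $P,S,F,H$ of $\theta$, and $D_{k,\ell}\to D_\ell$, where $D_0=SB_1$ and $D_\ell=-SQ(F^\top)^{\ell-1}H$ for $\ell\ge1$. Moreover,
\begin{gather}
|F_{k+\ell-1}\cdots F_k|+|F^\ell|+|D_{k,\ell}|+|D_\ell|\le C\rho^\ell,\qquad
|F_k-F|+\sum_{\ell\ge0}|D_{k,\ell}-D_\ell|\le C\rho^{N-k},\label{decay}\\
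|F^\ell-(F')^\ell|\le C\rho^\ell|F-F'|,\qquad |D_\ell-D'_\ell|\le C\rho^\ell\max_{0\le i\le2n}|D_i-D_i'|,\label{lip}
\end{gather}
where primes refer to a second parameter $\theta'\in\Theta$.
\end{lem}

\begin{proof}
Put $\phi_k=y_k-P_kx_k$. The forward equation in \eqref{state} is equivalent to
\[
x_{k+1}=S_k(Ax_k+B_1u_k-Q\E_k\phi_{k+1})+w_k .
\]
Since $I-P_{k+1}S_kQ=S_k^\top$, the backward equation then becomes
\begin{equation}\label{phi}
\phi_k=F_k^\top\E_k\phi_{k+1}+H_ku_k,\qquad\phi_N=0 .
\end{equation}
This gives existence, uniqueness and \eqref{reduced}.

The recursion for $P_k$ is the Riccati recursion of the deterministic regulator with matrices $(A,Q^{1/2})$ and weights $(R,I)$. A stabilizing gain remains stabilizing for nearby parameters, so compactness gives $cI\le P_k\le CI$ for $k<N$. Also,
\[
P_k=R+F_k^\top(P_{k+1}+P_{k+1}QP_{k+1})F_k .
\]
Hence $\langle P_kz_k,z_k\rangle$ decreases by a fixed factor along $z_{k+1}=F_kz_k$, and products of the $F_k$ decay geometrically. The identity
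\[
P_k-P_{k+1}=F_k^\top(P_{k+1}-P_{k+2})F_{k+1}
\]
now gives $|P_k-P|\le C\rho^{N-k}$, uniformly on $\Theta$. This proves the convergence and \eqref{decay}. For the sum in \eqref{decay}, treat $\ell\le(N-k)/2$ and $\ell>(N-k)/2$ separately and increase $\rho$.

The first bound in \eqref{lip} follows by telescoping. By the Cayley--Hamilton theorem, $(D_\ell-D'_\ell)_{\ell\ge1}$ satisfies the recurrence of order $2n$ with characteristic polynomial $\det(zI-F)\det(zI-F')$. The companion matrices of these polynomials form a compact family with spectral radii at most $\rho$. Their powers therefore decay at a uniform geometric rate, which proves the second bound.
\end{proof}

Iterating \eqref{reduced} gives
\begin{equation}\label{voc}
x_{k+1}=\sum_{i\le k}F_k\cdots F_{i+1}\Big(w_i+\sum_{j\ge i}D_{i,j-i}\E_iu_j\Big).
\end{equation}
The coefficients of the terms $\E_iu_j$ with a given $j$ have total norm at most $C\rho^{|k-j|}$. Motivated by \eqref{lip}, we set
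\[
\eta(\theta)=(F,D_0,\dots,D_{2n}),\qquad d(\theta,\theta')=\frac{|\eta(\theta)-\eta(\theta')|}{1+\operatorname{diam}\eta(\Theta)}<1 .
\]
Only $\eta(\theta)$ will be learned. The parameter $\theta$ itself need not be identifiable.

\begin{ass}[Anticipation]\label{a2}
For each $\theta\in\Theta$, at least one of $D_1,\dots,D_n$ is nonzero.
\end{ass}

If $Q\neq0$, then $D_1\ne0$ for all $B_2$ outside a proper affine subspace.

We next describe the control that one would use if $\theta$ were known. Consider the deterministic problem
\begin{equation}\label{half}
\text{minimize }\sum_{k\ge0}\big(\langle Mx_k,x_k\rangle+\langle Uu_k,u_k\rangle\big)\quad\text{subject to}\quad x_{k+1}=Fx_k+\sum_{\ell\ge0}D_\ell u_{k+\ell},
\end{equation}
over $u\in\ell^2$, with $x_0$ given. The constraint reads $x=\cO x_0+\cG u$, where $\cO_k=F^k$ and $\cG_{kj}=\sum_{i=0}^{\min(k-1,j)}F^{k-1-i}D_{j-i}$. The solution is $u_k=K_kx_0$, $x_k=X_kx_0$, with
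\begin{equation}\label{K}
K=-(U+\cG^*M\cG)^{-1}\cG^*M\cO,\qquad X=\cO+\cG K .
\end{equation}
Put $u^\circ_k=\sum_{j<k}K_{k-1-j}w_j$ and $x^\circ_k=\sum_{j<k}X_{k-1-j}w_j$.

\begin{lem}\label{known}
Under Assumption \ref{a1},
\begin{equation}\label{Kbound}
|K_j|+|X_j|\le C\rho^j,\qquad |K_j-K_j'|+|X_j-X_j'|\le C\rho^jd(\theta,\theta').
\end{equation}
For every $u\in\mathbb U$ with forward state $x$,
\begin{equation}\label{sandwich}
\Reg_\theta(u)\le C\big(1+\|u-u^\circ\|^2\big),\qquad \|u-u^\circ\|^2+\|x-x^\circ\|^2\le C\big(1+\Reg_\theta(u)\big).
\end{equation}
\end{lem}

\begin{proof}
\step{Step 1: Kernel estimates.} We use exponential weights as in \cite{CT}. Since $|\cG_{kj}|\le C\rho^{|k-j|}$, conjugation by $\operatorname{diag}(e^{\alpha k})$ changes $\cG$ and $\cG^*$ by $O(\alpha)$ in operator norm. For a small fixed $\alpha>0$, the operator $U+\cG^*M\cG$ thus has a uniformly bounded inverse on the weighted space. By \eqref{lip}, the operators $\cG$, $\cG^*$ and $\cO$ are Lipschitz with respect to $d$ in the weighted norms. Now \eqref{K} and the resolvent identity give \eqref{Kbound}.

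\step{Step 2: The gradient at $u^\circ$.} Let $\tilde u\in\mathbb U$ with $\|\tilde u\|=1$, extended by zero. Let $\tilde x$ solve \eqref{reduced} with control $\tilde u$, zero initial value and no term $w_k$. Let $\tilde x^\circ$ solve the same equation for all $k\ge0$ with coefficients $F,D_\ell$.

For fixed $j$, the matrices $\E[\tilde x^\circ_{j+1+i}w_j^\top]$ and $\E[\tilde u_{j+1+i}w_j^\top]$, $i\ge0$, satisfy the constraint in \eqref{half}. Their initial state is zero, because $\tilde x^\circ_{j+1}$ is $\cF_j$-measurable. We apply the first-order condition of \eqref{half} to each column and sum over $j$. This gives
\begin{equation}\label{foc}
\sum_{k\ge0}\E\big[\langle Mx^\circ_k,\tilde x^\circ_k\rangle+\langle Uu_k^\circ,\tilde u_k\rangle\big]=0 .
\end{equation}
The pair $(x^\circ,u^\circ)$ satisfies \eqref{reduced} with coefficients $F,D_\ell$, and its terms are bounded in $L^2$. Let $x^\dagger$ be the actual state under $u^\circ$. By \eqref{decay},
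\[
\|x^\dagger_k-x_k^\circ\|_2+\|\tilde x_k-\tilde x_k^\circ\|_2\le C\rho^{N-k}\quad(k\le N),\qquad \|\tilde x^\circ_k\|_2\le C\rho^{k-N}\quad(k>N).
\]
Comparison with \eqref{foc} shows that the derivative of $J_\theta$ at $u^\circ$ in the direction $\tilde u$ is at most $C$ in absolute value.

\step{Step 3: Conclusion.} By \eqref{voc}, the map $u\mapsto x$ is affine with Lipschitz constant $C$. So $J_\theta$ is quadratic with Hessian between $c$ and $C$, and $\Reg_\theta(u)$ is comparable to $\|u-u^*\|^2$, where $u^*$ is the minimizer. Step 2 gives $\|u^\circ-u^*\|\le C$ and $\|x^\dagger-x^\circ\|\le C$. This proves \eqref{sandwich}.
\end{proof}

In Model II the shocks must be inferred from the state, so a reaction to them can become self-fulfilling. The next condition excludes this. It is used only in Theorem \ref{mainII}(ii).

\begin{ass}\label{a3}
Put $\Psi_i=\sum_{j\ge0}D_{i+j+1}K_j$ and $\Psi(z)=\sum_{i\ge0}\Psi_iz^i$. For each $\theta\in\Theta$ and all complex $z$ with $|z|=1$, we have $\Psi(z)+\Psi(z)^*<2I$.
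\end{ass}

Near a parameter with $A$ stable and $Q=0$ we have $\Psi=O(|Q|)$, so the condition holds there.

Closing the loop may destroy monotonicity, but it preserves solvability.

\begin{lem}\label{exist}
Under Assumption \ref{a1}, in either model, every strategy has a closed-loop solution for every $\theta\in\Theta$.
\end{lem}

\begin{proof}
Write $\omega=(\xi_k,w_k,v_k)_{k\le N}$, and let $\omega_{[k]}$ denote its $\cF_k$-measurable coordinates. Given a process $\alpha$, run the strategy on
\[
x_{k+1}=F_kx_k+D_{k,0}u_k+\alpha_k+w_k
\]
and put $\psi_k(\omega,\alpha)=\sum_{\ell\ge1}D_{k,\ell}u_{k+\ell}$. As the strategy is bounded, $|\psi_k|\le C'$ for some $C'$. By Lemma \ref{red}, it suffices to find an adapted $\alpha$ with $\alpha_k=\E_k\psi_k(\omega,\alpha)$.

Call a pair $(\omega,\alpha)$, on any probability space, \emph{causal} if $\omega$ has the prescribed law and $(w_k,v_k,\xi_{k+1})$ is independent of $(\omega_{[k]},\alpha_0,\dots,\alpha_k)$ for each $k$.

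\step{Step 1: Continuity.} For a causal pair, $(o_k,\xi_{k+1})$ has a conditional Lebesgue density at most $1$ given the past. Thus every record has density at most $1$. By Lusin's theorem, Borel functions preserve convergence in probability of random vectors with uniformly bounded densities. Induction on $k$ now shows that, if causal pairs converge in probability, then so do their states, records and controls. Hence $\psi$ converges too. Causality itself is preserved under convergence in law.

\step{Step 2: Finite approximation.} Let $\omega^j$ be a coordinatewise rounding of $\omega$ with finitely many values, such that $\omega^j\to\omega$. The processes with $|\alpha_k|\le C'$ and $\alpha_k$ a function of $\omega^j_{[k]}$ form a compact convex set of finite dimension. By Step 1 and Brouwer's theorem, this set contains $\alpha^j$ with $\alpha^j_k=\E[\psi_k(\omega,\alpha^j)\mid\omega^j_{[k]}]$. Therefore
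\[
\E\big[(\alpha^j_k-\psi_k(\omega,\alpha^j))\,g(\omega^j_{[k]},\alpha^j_0,\dots,\alpha_k^j)\big]=0
\]
for every bounded Lipschitz function $g$.

\step{Step 3: Passage to the limit.} A subsequence of $(\omega,\alpha^j)$ converges in law to a causal pair. By Skorokhod's representation and Step 1, the limit satisfies
\[
\alpha_k=\E[\psi_k(\omega,\alpha)\mid\omega_{[k]},\alpha_0,\dots,\alpha_k].
\]
On the original space, use $\tilde\xi_k$ to sample $\alpha_k$ from its conditional law given $(\omega_{[k]},\alpha_0,\dots,\alpha_{k-1})$. By causality, the resulting pair has the limiting law. Given $(\omega_{[k]},\alpha_0,\dots,\alpha_k)$, this pair is independent of $\tilde\xi_0,\dots,\tilde\xi_k$. Hence $\alpha_k=\E_k\psi_k(\omega,\alpha)$.
\end{proof}

\section{Regret bounds for the coupled FBS$\Delta$E system}

Until the end of the proof of Theorem \ref{mainII}, Assumptions \ref{a1} and \ref{a2} are in force. We fix the true parameter $\theta$ and an arbitrary closed-loop solution of the strategy under construction. We may take $N$ large, since $u=0$ has bounded regret for bounded $N$.

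Let $h=\lceil L\log N\rceil$, where the constant $L$ is large enough that $\rho^h\le N^{-4}$ and $h>2n$. A \emph{slot} is a block of times $\{k-h,\dots,k+h-1\}$. At its start the controller has a candidate $\theta'\in\Theta$, a resolution $\delta\in[N^{-2},1]$ and a deterministic probability $q>0$. Write $\Delta=d(\theta,\theta')$.

Choose $\ell'\in\{1,\dots,n\}$ and a unit vector $b$ to maximize the length of $g=D'_{\ell'}b$. By compactness, $c\le|g|\le C$. Complete $e_1=g/|g|$ to an orthonormal basis $e_1,\dots,e_n$. The \emph{trial} in this slot runs as follows.
\begin{enumerate}
\item[(T1)] At time $k$, use $\xi_k$ to draw independently an indicator $\iota$ with $\PP(\iota=1)=q$, vectors $\zeta_0,\dots,\zeta_{2n}$ uniform on $\{-1,1\}^m$, and a vector
\[
a=|g|^{-1}(e_1\pm e_2\pm\dots\pm e_n)
\]
with uniform signs. Then $\langle a,g\rangle=1$ and $|a|=\sigma:=\sqrt n/|g|$. If $\iota=0$, do nothing more.
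\item[(T2)] Add $\zeta_\ell$ to $u_{k+\ell}$ for $0\le\ell\le2n$.
\item[(T3)] At time $k+1$, compute a residual $r\in\R^n$ from the record, and set
\[
\tau=\langle a,r\rangle,\qquad s=\delta^{-1/2}\sin(\delta^{1/2}\tau),\qquad Z=\mathbf 1_{\{|\tau|>\sigma\}} .
\]
Add $sb$ to $u_{k+\ell'}$. The output of the trial is $Z$.
\end{enumerate}
We call the additions in (T2) and (T3) \emph{probes}, and we denote their sum over all slots by $u^p$. They are bounded by $CN$.

The residual will be specified separately for each model. In both cases $r-\E_kr$ is standard Gaussian and independent of $\cF_k$. Define
\[
\bar s=\E_ks,\qquad \mu=\E_k\tau,\qquad \beta=\E_kr-D_{\ell'}b\,\bar s,\qquad V=(w_{k-1},\zeta_0,\dots,\zeta_{2n}).
\]
Thus $\beta$ is the predictable residual with the direct effect of the feedback removed. Let $\PP_*$, $\E_*$ and $\|\cdot\|_*$ denote probability, expectation and the $L^2$ norm given $\cF_{k-h}$ and $\iota=1$. Call the slot \emph{regular} if $|w_j|\le N$ for all $j<k-h$. We shall verify that, in regular slots,
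\begin{equation}\label{H}
\begin{gathered}
\beta=\Gamma V+\beta_1+\beta_2,\qquad \Gamma\text{ is $\cF_{k-h}$-measurable},\qquad\beta_1\text{ is $\cF_{k-1}$-measurable},\\
|\Gamma|\ge\Delta/C_0,\qquad\|\Gamma V+\beta_1\|_*\le C_0\Delta(1+\|\bar s\|_*),\qquad\|\beta_2\|_*\le\eps\delta .
\end{gathered}
\end{equation}
Let $p_0$ be the probability that a standard normal variable exceeds $1$ in absolute value. The constants in the next lemma do not depend on $\delta$.

\begin{lem}\label{trial}
For each $C_0$ there are $\eps,\kappa\in(0,1/6)$ and $C$ such that \eqref{H} implies:
\begin{enumerate}
\item[(i)] if $\Delta\ge\delta$, then $\E_*Z\ge p_0+3\kappa$;
\item[(ii)] if $\Delta\le\eps\delta$, then $\E_*Z\le p_0+\kappa$;
\item[(iii)] in all cases, $\E_*s^2\le C(1+\Delta/\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
\step{Step 1: The loop equation.} Given $\cF_k$, the variable $\tau$ is Gaussian with mean $\mu$ and variance $\sigma^2$. Since $\langle a,D'_{\ell'}b\rangle=1$, every closed-loop solution satisfies
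\begin{equation}\label{loop}
\bar s=e^{-\delta\sigma^2/2}\delta^{-1/2}\sin(\delta^{1/2}\mu),\qquad
\mu-\bar s=\langle a,\beta\rangle+\gamma\bar s,
\end{equation}
where $\gamma=\langle a,(D_{\ell'}-D'_{\ell'})b\rangle$ and $|\gamma|\le C\Delta$. With $\lambda=e^{-\delta\sigma^2/2}$ and $z=\delta^{1/2}\mu$, the first identity gives
\[
\mu-\bar s=(1-\lambda)\mu+\lambda\delta^{-1/2}(z-\sin z).
\]
Both terms have the sign of $\mu$. Moreover $c\delta\le1-\lambda\le C\delta$ and $|\sin z|^3/6\le|z-\sin z|\le|z|^3/6$. Hence
\begin{equation}\label{sine}
|\bar s|\le|\mu|,\qquad c\delta\big(|\mu|+|\bar s|^3\big)\le|\mu-\bar s|\le C\delta\big(|\mu|+|\mu|^3\big).
\end{equation}
Finally, $\E_kZ=p(\mu/\sigma)$, where $p(z)$ is the probability that a normal variable with mean $z$ and variance $1$ lies outside $[-1,1]$. This function increases strictly with $|z|$, and $p_0\le p(z)\le p_0+Cz^2$.

\step{Step 2: Proof of (i).} The vector $a$ takes $2^{n-1}$ equally likely values, and $\E_*[aa^\top]=|g|^{-2}I$. So $|\Gamma^\top a|\ge|\Gamma|/|g|\ge c\Delta$ with probability at least $2^{1-n}$.

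Given $\cF_{k-1}$, $\iota$ and $a$, the coordinates of $V$ are independent and symmetric, with variance $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality and symmetry,
\[
|\langle\Gamma^\top a,V\rangle+\langle a,\beta_1\rangle|\ge\tfrac12|\Gamma^\top a|
\]
with conditional probability at least $3/32$. Thus $\PP_*(|\langle a,\Gamma V+\beta_1\rangle|\ge2c_1\Delta)\ge2c_1$ for a constant $c_1>0$. If $\Delta\ge\delta$ and $\eps$ is small, Chebyshev's inequality for $\beta_2$ gives
\[
\PP_*\big(|\langle a,\beta\rangle|\ge c_1\Delta\big)\ge c_1 .
\]
On this event either $|\mu|>1$, or \eqref{loop} and \eqref{sine} give $c_1\Delta\le C(\delta+\Delta)|\mu|\le 2C\Delta|\mu|$. In both cases $|\mu|\ge c$. This proves (i) with a constant $\kappa$ that does not depend on $\eps$.

\step{Step 3: Proof of (ii).} By \eqref{loop} and \eqref{sine}, $c\delta|\mu|\le C|\beta|+C\Delta|\mu|$. If $\Delta\le\eps\delta$ and $\eps$ is small, then $|\mu|\le C|\beta|/\delta$, and therefore
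\[
\|\mu\|_*\le C\eps(1+\|\bar s\|_*)<\infty .
\]
Since $|\bar s|\le|\mu|$, we get $\|\mu\|_*\le C\eps$. Hence $\E_*Z\le p_0+C\eps^2\le p_0+\kappa$ for small $\eps$.

\step{Step 4: Proof of (iii).} Jensen's inequality, \eqref{loop} and \eqref{sine} give
\[
c\delta\|\bar s\|_*^3\le C\|\beta\|_*+C\Delta\|\bar s\|_*\le C(\Delta+\delta)(1+\|\bar s\|_*).
\]
So $\|\bar s\|_*^2\le C(1+\Delta/\delta)$. As $s$ is a $1$-Lipschitz function of $\tau$, we have $\E_ks^2\le\bar s^2+\sigma^2$, and (iii) follows.
\end{proof}

We now combine trials into a search. A \emph{test} of $(\theta',\delta)$ uses $n_0/q$ consecutive slots, where $1/q$ is an integer and $n_0$ is fixed below. The candidate \emph{passes} if
\begin{equation}\label{test}
\sum_{\rm slots}\iota\,(Z-p_0-2\kappa)\le0 .
\end{equation}
The search keeps a stack $(\theta_0,\dots,\theta_j)$ of parameters, starting from one arbitrary $\theta_0\in\Theta$. A \emph{round} proceeds as follows.
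\begin{enumerate}
\item[(S1)] Put $\delta=2^{-j-1}$. Choose an $\eps\delta$-net of $\{\theta'\in\Theta:d(\theta',\theta_j)\le2^{-j}\}$ with $n_1$ elements, repetitions allowed. Test each element at resolution $\delta$.
\item[(S2)] If some candidate passes, push the first such candidate onto the stack. Otherwise pop $\theta_j$ if $j\ge1$, and stay idle if $j=0$.
\end{enumerate}
Since $\eta$ takes values in a fixed Euclidean space, a volume bound allows a constant $n_1$. Fix an integer $n_0\ge64n_1/\kappa^2$.

We run $T\le3\log_3N+1$ consecutive rounds from time $0$, with a deterministic probability $q=q_t$ in round $t$. In that round $\delta\ge2^{-t}\ge N^{-2}$. Let $\widehat\theta_t$ be the top of the stack after $t$ rounds. Only finitely many candidates can occur, so all choices are Borel functions of the record.

\begin{lem}\label{search}
Suppose that the search ends by time $N/2$ and that \eqref{H} holds in every regular slot. Then
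\[
\E\,d(\theta,\widehat\theta_t)^2\le C3^{-t}\quad(0\le t\le T),\qquad \|u^p\|^2\le CT .
\]
\end{lem}

\begin{proof}
\step{Step 1: Faulty rounds are rare.} For the analysis only, modify the search from the first irregular slot onward. Count no probes, and replace each summand in \eqref{test} by $q\kappa$ if $\Delta\ge\delta$ and by $-q\kappa$ otherwise. The two searches agree outside an event of probability at most $Ce^{-N}$. Since $d<1$ and probes are bounded by $CN$, it suffices to treat the modified search.

Call a round \emph{faulty} if a candidate with $\Delta\ge\delta$ passes, or a candidate with $\Delta\le\eps\delta$ fails. By Lemma \ref{trial}, the compensator of the sum in \eqref{test} is at least $n_0\kappa$ for the first kind of candidate, and at most $-n_0\kappa$ for the second. The martingale part has variance at most $n_0$. So, given the past, a round is faulty with probability at most $n_1/(n_0\kappa^2)\le1/64$.

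\step{Step 2: Counting faults.} Call the entry at level $i$ \emph{good} if $d(\theta,\theta_i)<2^{-i}$, and \emph{bad} otherwise. The entry $\theta_0$ is good. A round that is not faulty pushes only good entries, and it does push if the top is good. So each bad push, each pop of a good entry and each idle round is a fault.

Let $f_t$ be the number of faults in the first $t$ rounds. Charging the pop of a bad entry to its push, we obtain
\begin{equation}\label{count}
\#\text{pops}+\#\text{idle rounds}+\#\text{bad entries still in the stack}\le f_t .
\end{equation}
The top is at level $j_t=t-2\,\#\text{pops}-\#\text{idle rounds}$. Let $b_t$ be the number of consecutive bad entries at the top. By \eqref{count}, the highest good entry is at level $j_t-b_t\ge t-2f_t$.

An entry or candidate at level $i+1$ lies within $2^{-i}$ of the entry below it. Hence
\begin{equation}\label{dist}
d(\theta,\theta')\le3\cdot2^{b_t-j_t}\le3\cdot2^{2f_t-t}
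\end{equation}
for $\theta'=\widehat\theta_t$ and for every candidate $\theta'$ of round $t+1$. Step 1 now gives
\[
\E\,d(\theta,\widehat\theta_t)^2\le9\cdot4^{-t}\,\E16^{f_t}\le9\cdot4^{-t}(79/64)^t\le9\cdot3^{-t}.
\]

\step{Step 3: Energy.} Suppose $b_t\ge1$. Consider the rounds from the one that pushed the lowest of these $b_t$ entries up to round $t$. Let there be $l$ such rounds, of which $l'$ are pops. None is idle, and each pop removes an entry pushed in this period. So $l=b_t+2l'$, and the period contains at least $b_t+l'\ge l/2$ faults.

The probability of at least $l/2$ faults in $l$ given rounds is at most $2^l64^{-l/2}=4^{-l}$. Therefore
\[
\E2^{b_t}\le1+\sum_{l\ge1}2^l4^{-l}=2 .
\]
By \eqref{dist}, $\Delta/\delta\le6\cdot2^{b_t}$ in round $t+1$. By Lemma \ref{trial}(iii), each slot of this round has expected probe energy at most $Cq\,\E2^{b_t}\le Cq$. The round has $n_0n_1/q$ slots, so it contributes at most $C$.
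\end{proof}

We can now prove the main result.

\begin{thm}[Logarithmic regret]\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and consider Model I. For each $N\ge2$ there is a strategy such that, for every $\theta\in\Theta$, closed-loop solutions exist and each of them satisfies
\[
\Reg_\theta(u)\le C\log N .
\]
The constant $C$ depends only on $\Theta$, $M$ and $U$.
\end{thm}

\begin{proof}
\step{Step 1: The strategy.} Run the search with
\[
T=\lceil\log_3N\rceil,\qquad q_t=1/\lceil L2^{3t/2}\rceil .
\]
Round $t$ lasts at most $C2^{3t/2}\log N$ steps. The search therefore ends by time $CN^{0.95}\log N\le N/2$.

Let $\theta^{[j]}$ be the top of the stack after the last round completed by time $j$. Let $\chi$ be the projection of $\R^n$ onto the centered ball of radius $N$. Use the control $u=u^b+u^p$, where
\[
u^b_k=\sum_{j<k}K_{k-1-j}(\theta^{[j]})\chi(w_j).
\]
It is bounded by $CN$, so Lemma \ref{exist} applies. Since $\chi$ is odd and $\theta^{[j]}$ is $\cF_j$-measurable,
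\[
\pi_{i,\ell}:=\E_iu^b_{i+\ell}=\sum_{j<i}K_{i+\ell-1-j}(\theta^{[j]})\chi(w_j)
\]
can be computed from the record. For a trial at time $k$, define
\[
\widehat x(\theta')=\sum_{i\le k}(F')^{k-i}\Big(w_i+\sum_{\ell\ge0}D'_\ell\pi_{i,\ell}\Big)+\sum_{\ell=0}^{2n}D'_\ell\zeta_\ell,
\qquad r=x_{k+1}+v_k-\widehat x(\theta').
\]
The shock $w_k$ cancels, so $r-\E_kr=v_k$ and
\begin{equation}\label{split}
\beta=\big[\widehat x(\theta)-\widehat x(\theta')\big]+\big[x_{k+1}-\widehat x(\theta)-D_{\ell'}b\,\bar s\big].
\end{equation}

\step{Step 2: The first bracket.} In the first bracket replace $\chi(w_{k-1})$ by $w_{k-1}$. This makes an error of norm at most $Ce^{-N}$, which we put into $\beta_2$. What remains is $\Gamma V+\beta_1$, where $\beta_1$ is $\cF_{k-1}$-measurable and
\[
\Gamma=\Big(F-F'+\sum_{\ell\ge0}(D_\ell-D_\ell')K_\ell(\theta^{[k-1]}),\ D_0-D_0',\ \dots,\ D_{2n}-D'_{2n}\Big).
\]
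The stack does not change within a slot, so $\Gamma$ is $\cF_{k-h}$-measurable. By \eqref{lip}, the series in the first block is bounded by a constant times the other blocks. Hence $|\Gamma|\ge c\Delta$. By \eqref{decay}, \eqref{lip} and \eqref{Kbound},
\[
|\Gamma V+\beta_1|\le C\Delta\Big(1+\sum_{j<k}(k-j)\rho^{k-j}|w_j|\Big).
\]
In a regular slot the terms with $j<k-h$ sum to at most $CNh\rho^h\le C$, and the other shocks keep their law under $\PP_*$. So the first two inequalities of \eqref{H} hold with a constant $C_0$ independent of $L$. This fixes $\eps$, $\kappa$, $n_1$ and $n_0$.

\step{Step 3: The second bracket.} Expand $x_{k+1}$ by \eqref{voc}. Since $k\le N/2$, passing to the limiting coefficients makes an error of norm at most $CN\rho^{N/2}$. The shocks, the control $u^b$ and the time-$k$ forecasts of the present probes then contribute exactly $\widehat x(\theta)+D_{\ell'}b\,\bar s$. Two kinds of terms remain.

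First, probes of other slots act at distance at least $h$ from $k$. They contribute at most $CN\rho^h$.

Second, the present probes are also forecast at times $i<k$. In round $t$ they are bounded by $C2^{t/2}\iota$, and $\iota$ is independent of $\cF_i$. These forecasts contribute at most
\[
Cq_t2^{t/2}\le C2^{-t}/L\le C\delta/L .
\]
Altogether $\|\beta_2\|_*\le C\delta/L+CN^{-3}$, with $C$ independent of $L$. Since $\delta\ge N^{-2}$, this is at most $\eps\delta$ when first $L$ and then $N$ are large. Thus \eqref{H} holds.

\step{Step 4: The regret.} The difference $u^b_k-u_k^\circ$ is a sum of martingale differences. By \eqref{Kbound} and Lemma \ref{search},
\[
\|u^b-u^\circ\|^2\le C+C\sum_{j<N}\E\,d(\theta,\theta^{[j]})^2
\le C+C\log N\sum_{t=1}^T2^{3t/2}3^{-t}+CN3^{-T}\le C\log N,
\]
because $2^{3/2}<3$. Also $\|u^p\|^2\le C\log N$. The theorem follows from \eqref{sandwich}.
\end{proof}

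The same search works when only the forward state is observed.

\begin{thm}[State observation]\label{mainII}
Let Assumptions \ref{a1} and \ref{a2} hold, and consider Model II. For all large $N$ there is a strategy such that, for every $\theta\in\Theta$, closed-loop solutions exist and each has the following properties.
\begin{enumerate}
\item[(i)] Within $C\log^2N$ steps, using expected control energy at most $C\log N$, the strategy produces $\widehat\theta$ with $\E\,d(\theta,\widehat\theta)^2\le CN^{-3}$.
\item[(ii)] If Assumption \ref{a3} also holds, then $\Reg_\theta(u)\le C\log^2N$.
\end{enumerate}
\end{thm}

\begin{proof}
\step{Step 1: Identification.} Run the search with $T=\lceil3\log_3N\rceil$ and $q_t=1$, using no control other than the probes. It ends at a time $k_0\le C\log^2N$. The later controls, defined in Step 2, are bounded by $CN$, so Lemma \ref{exist} applies. Take
\[
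r=x_{k+1}-F'x_k-\sum_{\ell=0}^{2n}D'_\ell\zeta_\ell .
\]
Then $r-\E_kr=w_k$, and \eqref{reduced} gives
\[
\beta=(F-F')x_k+\sum_{\ell=0}^{2n}(D_\ell-D'_\ell)\zeta_\ell+\beta_2 .
\]
Here $\beta_2$ collects the errors $F_k-F$ and $D_{k,\ell}-D_\ell$, and the controls from time $k+h$ on. In a regular slot, $\|\beta_2\|_*\le CN^{-3}\le\eps\delta$.

Since $x_k-w_{k-1}$ is $\cF_{k-1}$-measurable, the decomposition in \eqref{H} holds with $\Gamma=\eta(\theta)-\eta(\theta')$. In the expansion \eqref{voc} of $x_k$, the terms with $i<k-h$ and the controls after the slot contribute at most $CN\rho^h$. For $k-h\le i<k$ we have $\E_i\zeta_\ell=0$ and $\|\E_is\|_*\le\|\bar s\|_*$. Hence $\|x_k\|_*\le C(1+\|\bar s\|_*)$. This proves \eqref{H}, and Lemma \ref{search} gives (i) with $\widehat\theta=\widehat\theta_T$.

\step{Step 2: Control.} Hats now refer to $\widehat\theta$. Let $\mathcal J=\{k_0,\dots,N-h-1\}$. Define recursively
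\[
\pi_{k,\ell}=\sum_{j\in\mathcal J,\ j<k}\widehat K_{k+\ell-1-j}\chi(\widehat w_j),\qquad
\widehat w_k=x_{k+1}-\widehat Fx_k-\sum_{\ell\ge0}\widehat D_\ell\pi_{k,\ell},
\]
and use $u_k=\pi_{k,0}$ for $k\ge k_0$.

For $k\in\mathcal J$, put $e_k=\widehat w_k-w_k$, which is $\cF_k$-measurable, and $z_k=\E_k\chi(w_k+e_k)$. Put $z_k=0$ for $k\notin\mathcal J$. Then, for $k\in\mathcal J$,
\[
\E_ku_{k+\ell}=\pi_{k,\ell}+\sum_{j=k}^{k+\ell-1}\widehat K_{k+\ell-1-j}\E_kz_j .
\]
Substitution in \eqref{reduced} gives
\begin{equation}\label{eeq}
e_k=\sum_{j\ge k}\Psi_{j-k}\E_kz_j+\nu_k,\qquad
|\nu_k|\le C\big(d(\theta,\widehat\theta)+\rho^h\big)\Big(N+\max_{j<N}|w_j|\Big).
\end{equation}
Here we used \eqref{decay}, \eqref{lip} and \eqref{Kbound}. By (i) and Gaussian tail bounds, $\|\nu\|\le C$.

\step{Step 3: Positivity.} As $\chi$ is a projection onto a convex set,
\[
\langle\chi(w+e)-\chi(w),e\rangle\ge|\chi(w+e)-\chi(w)|^2 .
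\]
Averaging over $w$ gives $\langle z_k,e_k\rangle\ge|z_k|^2$. By Assumption \ref{a3} and compactness, $\Psi+\Psi^*\le2(1-c)I$ on the unit circle. Pairing \eqref{eeq} with $z_k$ and using Parseval's identity, we obtain
\[
\|z\|^2\le(1-c)\|z\|^2+\|z\|\,\|\nu\| .
\]
Hence $\|z\|\le C$, and then $\|e\|\le C$ by \eqref{eeq}. Only $k_0+h$ shocks have indices outside $\mathcal J$. Young's convolution inequality and \eqref{Kbound} therefore give
\[
\|u-u^\circ\|^2\le C\big(1+\|u^p\|^2+k_0+h+\|e\|^2+N^3\,\E\,d(\theta,\widehat\theta)^2\big)\le C\log^2N .
\]
Part (ii) follows from \eqref{sandwich}.
\end{proof}

We turn to lower bounds in Model I. They hold even if the most favorable closed-loop solution is selected for each parameter.

\begin{thm}[Optimality of the logarithm]\label{lowlog}
Let Assumption \ref{a1} hold. Suppose that $\Theta$ contains a curve $(\theta_\lambda)_{\lambda\in[0,1]}$ with
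\begin{equation}\label{curve}
d(\theta_\lambda,\theta_{\lambda'})\le C|\lambda-\lambda'|,\qquad|K_0(\theta_\lambda)-K_0(\theta_{\lambda'})|\ge c|\lambda-\lambda'| .
\end{equation}
Then in Model I, for every strategy and every selection of closed-loop solutions,
\[
\sup_{\theta\in\Theta}\Reg_\theta\ge c\log N-C .
\]
The constants do not depend on the strategy.
\end{thm}

\begin{proof}
Let $\mathcal R=1+\sup_\theta\Reg_\theta$. Draw $\lambda$ uniformly from $\{1/N,\dots,1\}$, independently of the noise, and run the solution selected for $\theta_\lambda$. Let $\cH_k$ be generated by the record at time $k$, and put
\[
\lambda_k=\E[\lambda|\cH_k],\qquad V_k=\E|\lambda-\lambda_k|^2 .
\]
Write $\bar x_k=x_{k+1}-w_k$. Then $\cH_{k+1}$ is generated by $\cH_k$, $\bar x_k+v_k$ and $(w_k,\xi_{k+1})$. The last pair is independent of $(\lambda,\cH_k,\bar x_k+v_k)$, so it does not affect the posterior law of $\lambda$.

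\step{Step 1: Small regret forces accurate estimates.} The control $u_k$ is $\cH_k$-measurable. The variable $u_k^\circ$ is the sum of $K_0(\theta_\lambda)w_{k-1}$ and a function of $\lambda$ and earlier shocks. Integrating first over $w_{k-1}$, we get, for $k\ge1$,
\[
\E|u_k-u_k^\circ|^2\ge\E\big|u^\circ_k-\E[u_k^\circ|\cH_k]\big|^2\ge\E\big|K_0(\theta_\lambda)-\E[K_0(\theta_\lambda)|\cH_k]\big|^2\ge cV_k .
\]
The last inequality follows from \eqref{curve}, applied to two conditionally independent copies of $\lambda$. By \eqref{sandwich}, $\sum_{k<N}V_k\le C\mathcal R$. Since $V_k$ is nonincreasing, $V_{N-1}\le C\mathcal R/N$.

\step{Step 2: Information costs regret.} The predictor $m_k=\sum_{j<k}X_{k-j}(\theta_{\lambda_j})w_j$ is $\cH_k$-measurable. By orthogonality, \eqref{Kbound} and \eqref{curve},
\[
\sum_{k<N}\E|x^\circ_{k+1}-w_k-m_k|^2\le C\sum_{j<N}V_j\le C\mathcal R .
\]
Together with \eqref{sandwich}, this gives $\sum_{k<N}\E|\bar x_k-m_k|^2\le C\mathcal R$.

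Given $\lambda$ and $\cF_k$, the variable $\bar x_k+v_k$ has law $\mathcal N(\bar x_k,I)$. Comparing it with $\mathcal N(m_k,I)$ bounds the mutual information:
\[
\mathrm I(\lambda;\cH_{N-1})=\sum_{k<N-1}\mathrm I(\lambda;\bar x_k+v_k\mid\cH_k)\le\frac12\sum_{k<N}\E|\bar x_k-m_k|^2\le C\mathcal R .
\]

\step{Step 3: Conclusion.} We may assume $\mathcal R\le\sqrt N$. By Step 1, the event $|\lambda-\lambda_{N-1}|\le CN^{-1/4}$ has probability at least $1/2$. If $\lambda$ and the record were independent, its probability would be $O(N^{-1/4})$. The data processing inequality gives $\mathrm I(\lambda;\cH_{N-1})\ge\frac18\log N-C$, and Step 2 finishes the proof.
\end{proof}

The last result shows that the logarithm in Theorem \ref{main} comes from anticipation, and not from observing the shocks. It transfers the argument of \cite{SF} to Model I.

\begin{thm}[No anticipation]\label{lowsqrt}
Let $n=m=1$ and $M>0$. Suppose that $\Theta$ contains all systems with $Q=0$, with $B_2$, $R>0$, $\Phi\ge0$ fixed, and with $(A,B_1)$ near a point at which $0<|A|<1$. Then every strategy in Model I has
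\[
\sup_{\theta\in\Theta}\Reg_\theta\ge c\sqrt N-C .
\]
\end{thm}

\begin{proof}
For $Q=0$, problem \eqref{half} is the usual regulator. So $u^\circ_k=-Gx_k^\circ$ and $K_0=-G$, where $G$ minimizes $(M+UG^2)/(1-f^2)$ subject to $f=A-B_1G\in(-1,1)$. If $W$ denotes the minimum, then $UG=B_1Wf$. In particular $f\neq0$.

Let $G_0$ be the gain at the given point $(A,B_1)$, and let $\theta_\eps$ have coefficients $(A+\eps G_0,B_1+\eps)$. This perturbation leaves $f$ unchanged at the gain $G_0$, so $dW/d\eps=0$ at $\eps=0$. Differentiating $UG=B_1Wf$ then gives
\[
\frac{dG}{d\eps}\Big|_{\eps=0}=\frac{Wf}{U+B_1^2W}\ne0 .
\]

Let $\mathcal R=1+\sup_\theta\Reg_\theta$, which we may assume finite. Let $\PP_\eps$ be the law of the record under $\theta_\eps$. Since $Q=0$, the state $x^\eps$ is a function of the record, and
\[
x^\eps_{k+1}-x^0_{k+1}=(A+\eps G_0)(x_k^\eps-x_k^0)+\eps(u_k+G_0x_k^0).
\]
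By \eqref{sandwich}, for small $\eps$ the relative entropy satisfies
\[
\mathrm{KL}(\PP_0\|\PP_\eps)\le\frac12\sum_{k\le N}\int|x^\eps_k-x^0_k|^2\,d\PP_0\le C\eps^2\mathcal R .
\]
Take $\eps=c\mathcal R^{-1/2}$ with $c$ small. By Pinsker's inequality, $\PP_0\wedge\PP_\eps$ has mass at least $1/2$.

Now restrict both laws to the record at a time $k\ge1$. As in the previous proof, $w_{k-1}$ is an independent standard Gaussian factor of both. Hence
\[
\sum_{i\in\{0,\eps\}}\int|u_k-u_k^\circ(\theta_i)|^2d\PP_i\ge\frac12\int|u_k^\circ(\theta_0)-u_k^\circ(\theta_\eps)|^2\,d(\PP_0\wedge\PP_\eps)\ge\frac14|G_\eps-G_0|^2\ge c\eps^2 .
\]
Summing over $k$ and using \eqref{sandwich} gives $C\mathcal R\ge cN/\mathcal R$.
\end{proof}

\section{Application to energy storage pricing}

\subsection{Background and model}

An aggregator sets a charging price $u_k$ for a fleet of identical small storage units. The stored energy, measured from a reference level, follows
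\[
x_{k+1}=Ax_k+\alpha_k+w_k,\qquad x_0=0 .
\]
Here $A\in(0,1)$ is the retention factor, $\alpha_k$ is the amount bought, and $w_k$ is a common net inflow. Each owner takes the price process as given and chooses an adapted $\alpha$ to minimize
\[
\E\Big[\sum_{k=0}^{N-1}\Big(\frac R2x_k^2+\frac1{2Q}\alpha_k^2+u_k\alpha_k\Big)+\frac\Phi2x_N^2\Big],
\]
where $Q,R>0$ and $\Phi\ge0$. The aggregator does not know $(A,Q,R,\Phi)$. It publishes a pricing algorithm, and its cost is $J_\theta$ with $M,U>0$.

\subsection{Reformulation and regret}

The owner's problem is strictly convex. Its optimality conditions are
\[
\alpha_k=-Q(u_k+\E_ky_{k+1}),\qquad y_k=A\,\E_ky_{k+1}+Rx_k,\qquad y_N=\Phi x_N .
\]
So the aggregator controls \eqref{state} with $n=m=1$, $B_1=-Q$ and $B_2=0$. No smallness of the coupling is needed below.

\begin{thm}\label{storage}
Let $(A,Q,R,\Phi)$ range over a compact set with nonempty interior in $(0,1)\times(0,\infty)^2\times[0,\infty)$. As $N\to\infty$, the minimax regret of the aggregator has exact order $\log N$ in Model I, and it is $O(\log^2N)$ in Model II. These statements hold for any selection of closed-loop solutions.
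\end{thm}

\begin{proof}
Assumption \ref{a1} is clear. We have $0<F=SA<S<1$ and $D_\ell=SQ^2PF^\ell>0$ for $\ell\ge1$, so Assumption \ref{a2} holds.

\step{Step 1: Assumption \ref{a3}.} We claim that $X(z)=\sum_kX_kz^k$ has no zero $z_0\in(0,1)$. Otherwise $X=\mathfrak b\tilde X$, where $\mathfrak b(z)=(z_0-z)/(1-z_0z)$ and $\tilde X(0)=1/z_0$.

The pairs $(x,u)\in\ell^2\times\ell^2$ satisfying the constraint in \eqref{half} form a closed subspace that is invariant under the left shift $\Lambda$. The operator $\mathfrak b(\Lambda)$ preserves this subspace. It is the adjoint of multiplication by $\mathfrak b$, which is an isometry. So it is a contraction, and it maps $X$ to $\tilde X$. Thus $z_0\mathfrak b(\Lambda)(X,K)$ is feasible with initial state $1$, and its cost is at most $z_0^2$ times the minimum. As the minimum is positive, this is a contradiction.

Since $X(0)=1$, it follows that $X(A)>0$. Put $\phi_k=\sum_{j\ge0}F^jHK_{k+j}$ and $y_k=PX_k+\phi_k$. The computation leading to \eqref{phi} gives $y_k=Ay_{k+1}+RX_k$. Hence $P+\phi_0=y_0=RX(A)>0$. Therefore
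\[
\Psi(z)=\frac{-SQ\phi_0}{1-Fz},\qquad-SQ\phi_0<SQP=1-S<1-F .
\]
On the unit circle, $0<\operatorname{Re}(1-Fz)^{-1}\le(1-F)^{-1}$. So $\operatorname{Re}\Psi(z)<1$.

\step{Step 2: Condition \eqref{curve}.} Start from an interior parameter and replace $(Q,R)$ by $(\lambda Q,R/\lambda)$. Since $P$ is the unique positive root of $P=R+A^2P/(1+QP)$, it becomes $P/\lambda$. So $F$ is unchanged and each $D_\ell$ is multiplied by $\lambda$. By \eqref{K}, the optimal kernel is
\[
K(\lambda)=-\lambda(U+\lambda^2\cG^*M\cG)^{-1}\cG^*M\cO .
\]
This expression is real analytic on $\R$. The derivative of $K_0(\lambda)$ at $\lambda=0$ is $-MD_0F/(U(1-F^2))\ne0$. Hence the derivative is bounded away from zero on some compact interval as close to $\lambda=1$ as we like. This gives \eqref{curve}.

The result now follows from Theorems \ref{main}, \ref{mainII} and \ref{lowlog}.
\end{proof}

If the owners were myopic and bought $\alpha_k=-Qu_k$, the system would be a forward one. Theorem \ref{lowsqrt} would then force regret of order at least $\sqrt N$ in Model I. It is the foresight of the owners that makes the fleet cheap to learn.

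\section{Conclusion}

We have studied LQ control of an unknown monotone FBS$\Delta$E with additive Gaussian noise. With observed shocks and noisy state measurements, the minimax regret on a compact anticipative family satisfying \eqref{curve} has order $\log N$, whereas forward systems can require order $\sqrt N$. With state observation alone, the regret is $O(\log^2N)$ under Assumption \ref{a3}. For that model we have not determined the exact order, nor what happens when the assumption fails.

The strategies work by bringing the closed loop near indeterminacy, so it is natural to ask how much of the gain survives when forecasts contain errors. Other open directions are multiplicative noise, nonlinear coefficients, and constants that grow polynomially with the dimension.

\end{document}
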